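# Spectral Unsupervised Parsing with Certified Brackets at Near-Optimal Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Parikh, Cohen and Xing (2014) showed that the latent tree of a tag sequence can be recovered from word covariances pooled over a corpus. Their sample size is set by the worst word pair and the closest competing tree. We give a polynomial-time parser with a separate guarantee for each bracket. With probability $1-\delta$ it outputs no false bracket, whatever the sample size. It outputs a true bracket $S$ of a length-$\ell$ sentence after $O(\log(\ell/\delta)/\mu(S)^2)$ examples, where $\mu(S)$ is the error-weighted distance to the nearest projective tree without $S$. Word pairs may be rare or absent from the corpus, and no top bracket is needed. When a span is no easier to estimate than the spans inside it, a lower bound for rank-one models matches this up to the logarithm, for every tree and every bracket. We also find the margin of the whole tree in closed form, up to a constant.

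## 1 Introduction

Grammar induction asks how much syntax can be learned from unannotated text. Likelihood-based systems such as that of Klein and Manning (2002) give an empirical answer, but they cannot say which of their brackets the data support.

Parikh et al. (2014) obtained a provable answer by giving each tag sequence its own latent tree. Since tag sequences rarely repeat, they estimate the covariance of each word pair from similar contexts in other sentences. Given the top bracket, their main theorem recovers the tree from

$$O\!\left(\frac{m^2\log(p^2\ell^2/\delta)}{\sigma_*^2\,\min(\triangle,1)^2\,\nu_{\boldsymbol x}(\gamma)^2}\right)\tag{1}$$

examples. Here $m$ and $p$ are the latent and observed dimensions, and $\sigma_*$ is the smallest $m$-th singular value of a pair covariance. The quantity $8\ell\triangle$ is the cost gap to the second-best tree, and $\nu_{\boldsymbol x}(\gamma)$ depends on the kernel and the tag distribution. One poorly estimated pair, or one ambiguous attachment, voids this guarantee for the entire sentence.

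Stronger results are known when all examples come from one tree. Short-quartet and grouping methods avoid weakly correlated pairs (Erdős et al., 1999; Anandkumar et al., 2011; Zhang and Tan, 2021). Estimating hidden states helps further when edges are short (Mossel et al., 2013). Daskalakis et al. (2011) and Gronau et al. (2012) recover the long edges of a tree while leaving short ones unresolved, and we adopt that goal. All of these rely on good estimates for pairs that are close in the tree. A pooled corpus need not supply them, since such a pair can span a long, rare phrase.

Missing pairs have been studied mainly for exact distances. Deciding whether a partial matrix extends to a tree metric is NP-complete (Farach et al., 1995). Dress et al. (2012) and Grünewald et al. (2018) give sets of pairs that determine the tree. Unequal pairwise sample sizes have been treated for Gaussian graph selection (Vinci et al., 2019; Zheng and Allen, 2022).

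In this paper we use word order to find, up to a constant factor in the error, *all* the brackets that uneven estimates determine, provided the errors grow with the span. We describe the trees consistent with the data by a system of monotone inequalities in the depths of the words. Every solution rounds to a tree whose error on each pair is at most six times that pair's own error bound, regardless of sentence length.

Passing to depths is the idea behind the uniform-error tree fitting of Agarwala et al. (1999), who read the depths from one row of the distance matrix. In our setting that row is mostly missing, so we solve for it. The view of a tree as the solution set of max-plus equations is due to Speyer and Sturmfels (2004). Our inequalities are max-atoms in the sense of Bezem et al. (2008), and we solve them by the standard descent.

## 2 Learning Setting and Model

### 2.1 Learning Setting

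We observe $N$ independent tagged sentences from a common distribution, with words embedded in $\mathbb R^p$. We wish to parse a fixed tag sequence $\boldsymbol x$ of length $\ell\ge4$, which need not occur in the corpus. Write $\Sigma_{jk}=\mathbb E[w_jw_k^\top\mid\boldsymbol x]$.

A nonnegative kernel $K(j,k,j',k'\mid\boldsymbol x,\boldsymbol x')$, depending only on tags and positions, selects similar contexts. A training sentence *matches* the pair $j<k$ if one of its pairs $(j',k')$ has positive weight. In that case let $Y_{jk}$ be the kernel-weighted average of $w_{j'}w_{k'}^\top$ within that sentence. Define

$$\nu_{jk}=\Pr(\text{match}),\qquad \bar\Sigma_{jk}=\mathbb E[Y_{jk}\mid\text{match}],\qquad \kappa(j,k)=\frac1{\sigma_{jk}\sqrt{\nu_{jk}}},$$

where $\sigma_{jk}$ is the $m$-th singular value of $\bar\Sigma_{jk}$. The *cost* $\kappa(j,k)$ is infinite if $\nu_{jk}$ or $\sigma_{jk}$ is zero. Scalar functions of pairs are extended symmetrically.

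### 2.2 Intuition

Consider the kernel that matches $(j,k)$ to other occurrences of the tag string $x_j\cdots x_k$. A bigram such as (DT, NN) has many matches, a six-word phrase has few, and the whole sentence usually has none. The estimated distances are therefore sharp near the diagonal of the distance matrix, blurred farther out, and missing beyond that.

These scales can cooperate. A coarse long-range estimate may show that two words attach to the same branch, and sharp local estimates may then decide which attaches first. A parser should use each estimate at its own precision.

### 2.3 The Conditional Latent Tree Model

The first assumption is the model of Parikh et al. (2014).

**Assumption 1.** *Given $\boldsymbol x$, the words are the leaves of a latent tree graphical model $u(\boldsymbol x)$. Its latent nodes have degree three and values in $\mathbb R^m$. The tree is projective, meaning that it can be drawn above the sentence without crossings. The conditional mean of each node is a rank-$m$ linear function of its parent, and $\mathbb E[zz^\top\mid\boldsymbol x]$ has rank $m$ for each latent $z$.*

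The second fixes the scale and asks that smoothing bias not exceed sampling noise. Here $\|\cdot\|_*$ is the nuclear norm.

**Assumption 2.** *All embeddings have norm at most 1. With $\eta_{jk}=(N\nu_{jk})^{-1/2}$, every pair with $\sigma_{jk}\ge\eta_{jk}$ satisfies*

$$\|\bar\Sigma_{jk}-\Sigma_{jk}\|_*\le\eta_{jk}.\tag{2}$$

Nothing is asked of pairs below the noise level. The normalization gives $\kappa\ge1$.

## 3 Spectral Learning Algorithm based on Depth Inequalities

Background is collected in §3.1. The margin, the decoder and the estimator follow in §3.2–3.4, and the guarantees in §3.5. Proofs are in the supplementary material at the end.

### 3.1 Projective Tree Metrics

Let $\Lambda_m$ denote the product of the top $m$ singular values, and put

$$d(j,k)=-\log\Lambda_m(\Sigma_{jk})\qquad(j\ne k).$$

Under Assumption 1 these $\Sigma_{jk}$ have rank $m$. Lemma 1 of Parikh et al. (2014) states that $d(j,k)+\frac12\log\Lambda_m(\Sigma_{jj})+\frac12\log\Lambda_m(\Sigma_{kk})$ is a sum of nonnegative edge lengths along the path from $j$ to $k$ in $u(\boldsymbol x)$. Since $\Lambda_m(\Sigma_{jj})\le1$, the same holds for $d$, with the same internal lengths. We call the path lengths of a projective tree with nonnegative edge lengths a *projective metric*.

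Gap $g$ lies between words $g$ and $g+1$. The projective metrics are exactly the functions

$$d(j,k)=a_j+a_k-2\min_{j\le g<k}b_g,\qquad\text{where } b_g\le\min(a_g,a_{g+1}).\tag{3}$$

Given $(a,b)$, split the sentence recursively at a gap of least $b_g$, placing that node at depth $b_g$ and word $k$ at depth $a_k$. Conversely, root a projective tree at word $\ell$. Let $a_k$ be the depth of word $k$, and let $b_g$ be the depth of the lowest common ancestor of $g$ and $g+1$. These *rooted coordinates* satisfy (3), and $a_\ell\le b_g$ for all $g$.

From (3) one obtains the planar four-point condition. For $i<k<k'<j$,

$$d(i,k')+d(k,j)=\max\{d(i,k)+d(k',j),\ d(i,j)+d(k,k')\}.\tag{4}$$

We name an internal edge by its side not containing word $\ell$. This is a *span* $S=[i,j]\subseteq[1,\ell-1]$ with $2\le|S|\le\ell-2$. The span is *inner* if $i\ge2$. Let $\omega(S)$ be the length of the edge cutting off $S$, or zero if there is none. A *bracket* is a span with $\omega(S)>0$.

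Put $M=\min_{i\le g<j}b_g$. The construction above gives

$$\omega(S)=\begin{cases}(M-\max(b_{i-1},b_j))_+&i\ge2,\\ (M-b_j)_++(\min_{g>j}b_g-b_j)_+&i=1.\end{cases}\tag{5}$$

Equivalently, reading word $0$ as word $\ell$,

$$2\omega(S)=d(i-1,j)+d(i,j+1)-d(i,j)-d(i-1,j+1).\tag{6}$$

### 3.2 The Margin of a Bracket

A function $\varepsilon$ on pairs is *nested* if $\varepsilon(j',k')\le\varepsilon(j,k)$ whenever $j\le j'<k'\le k$. Let $\bar\kappa(j,k)$ be the largest cost of a pair within $[j,k]$, so that $\bar\kappa$ is nested. For $t>0$, set $\varepsilon_t=t\bar\kappa$ on pairs where $t\bar\kappa\le1$, and $\varepsilon_t=\infty$ elsewhere.

**Definition 1.** *The margin $\mu(S)$ of a bracket is the supremum of those $t>0$ for which $S$ is a bracket of every projective metric $d'$ with $|d'-d|\le\varepsilon_t$. It is zero if there is no such $t$.*

Let $\Gamma$ be the largest ratio $\bar\kappa/\kappa$ over pairs of finite cost. It equals 1 when the costs are nested. Our upper bounds hold for all costs, and $\Gamma$ enters only the lower bound.

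### 3.3 Recovering the Forced Brackets

Suppose we have intervals $[d^-(j,k),d^+(j,k)]$, each either bounded or equal to $[0,\infty)$. Their finite endpoints are nonnegative multiples of a step $\xi>0$. Consider the following inequalities, for all $i<k<j$ and all adjacent words $v,v'$:

$$\begin{aligned}
a_i&\le a_k+d^+(i,j)-d^-(k,j),\\
a_j&\le a_k+d^+(i,j)-d^-(i,k),\\
a_k&\le\max\{a_i+d^+(k,j),\ a_j+d^+(i,k)\}-d^-(i,j),\\
a_v&\le a_{v'}+d^+(v,v').
\end{aligned}\tag{7}$$

By (5), a span that is not a bracket has an interior gap $h$ no deeper than one of its boundary gaps $g$. The algorithm tests for this by holding gap $h$ at depth at most zero and making all words as deep as (7) allows.

---

**Algorithm 1.**

**Inputs:** the intervals and $\xi$. Let $D$ be $\ell$ times the largest finite endpoint.

**(Descend)** For each gap $h\le\ell-2$ and each multiple $s$ of $\xi$ in $[0,D]$:

- Set $a_h=s$, $a_{h+1}=\min\{D,\,d^+(h,h+1)-s\}$, $a_\ell=0$, and all other $a_k=D$.
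- While an inequality in (7) fails, lower its left side to equal its right side. Abandon the run if some $a_k<-D$.
- If the run is not abandoned, *mark* $(h,g)$ for each gap $g\ne h$ with $a_g\ge0$, $a_{g+1}\ge0$ and $a_g+a_{g+1}\ge d^-(g,g+1)-\xi$.

**(Certify)** Output each span $[i,j]$ for which no $(h,g)$ with $i\le h<j$ and $g\in\{i-1,j\}$ is marked.

---

**Lemma 1.** *Suppose a projective metric $d$ lies in the intervals.*

*(a) Every span output by Algorithm 1 is a bracket of $d$.*

*(b) Let $\varepsilon$ be any nested function with $\varepsilon\ge\max(d^+-d^-,\xi)$. The algorithm outputs every bracket common to all projective metrics $d'$ with $|d'-d|\le6\varepsilon$.*

The algorithm is not told $\varepsilon$. Apart from the factor 6, part (b) is the most a decoder can promise. If the intervals are wide enough to hold a metric without $S$, then no decoder satisfying (a) may output $S$.

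### 3.4 Estimating the Intervals from Sparse Data

Let $L=\log(3\ell^2/\delta)$ for $\delta\in(0,1)$. For a pair matched by $n\ge1$ sentences, let $\hat\Sigma$ be the mean of their matrices $Y_{jk}$. Let $\hat\sigma$ be its $m$-th singular value, and put $r=\sqrt{L/n}$.

If $\hat\sigma\ge50r$, use the interval $-\log\Lambda_m(\hat\Sigma)\pm6r/\hat\sigma$, intersected with $[0,\infty)$ and rounded outward to multiples of $\xi=N^{-1/2}$. Otherwise, or if $n=0$, use $[0,\infty)$.

**Lemma 2.** *Under Assumptions 1 and 2, with probability at least $1-\delta$, every interval contains $d(j,k)$, and every pair with $\kappa(j,k)\sqrt{L/N}\le1/100$ has an interval of width at most $24\,\kappa(j,k)\sqrt{L/N}$.*

### 3.5 Theoretical Guarantees

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 with the intervals of §3.4 runs in polynomial time. With probability at least $1-\delta$, it outputs only brackets of $u(\boldsymbol x)$, and it outputs every bracket $S$ for which*

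$$N>150^2\,\frac{\log(3\ell^2/\delta)}{\mu(S)^2}.$$

The crudest estimate of the margin gives a bound that can be compared directly with (1).

**Corollary 1.** *Suppose also that (2) holds for all pairs, and let $\nu_*=\min\nu_{jk}$. Given the top bracket, the whole tree is recovered with probability at least $1-\delta$ once*

$$N>300^2\,\frac{\log(3\ell^2/\delta)}{\sigma_*^2\,\min(\ell\triangle,1)^2\,\nu_*}.$$

The explicit dependence on $m$ and $p$ disappears, and $\triangle$ is replaced by $\ell\triangle$. The probability $\nu_*$ is our counterpart of $\nu_{\boldsymbol x}(\gamma)$; we do not compare their normalizations. Theorem 1 itself remains informative when $\nu_*=0$ or $\triangle=0$.

The parser also knows when it has finished, because a binary tree has $\ell-3$ brackets. When it outputs fewer, one can defer to any other estimator, such as that of Anandkumar et al. (2011). The combination needs only the smaller of the two sample sizes, and the failure probabilities add.

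For the converse, fix the kernel and $N$. Call a parser *$\delta$-sound* if, in every model satisfying Assumptions 1 and 2, it outputs a false bracket with probability at most $\delta$.

**Theorem 2.** *Take any such model with $m=1$ and $\Gamma<\infty$ in which $\boldsymbol x$ has probability zero and $\bar\Sigma_{jk}=\Sigma_{jk}$ whenever $\nu_{jk}>0$. For every bracket $S$, if*

$$N<\frac1{4\,\Gamma^2\mu(S)^2},$$

*then every $\delta$-sound parser outputs $S$ with probability at most $\delta$.*

The two bounds differ by a factor $O(\Gamma^2\log(\ell/\delta))$. We make no claim of optimality when $\Gamma$ is large. The lower bound also uses the bias that Assumption 2 permits, so a parser that is promised an exactly unbiased kernel might do better by averaging over pairs.

We next compute the smallest margin in the tree. Root $u(\boldsymbol x)$ at word $\ell$, and call the set of words below a node a *cluster*. Each latent node has a gap, which separates its two children. For distinct words $i,j<\ell$, define the *link cost*

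$$\lambda(i,j)=\min_o\max\{\bar\kappa(i,o),\bar\kappa(j,o)\},$$

where the *witness* $o$ ranges over words outside the smallest cluster containing $i$ and $j$. Let $\chi$ be the shortest-path distance for these costs. For an internal edge $e$ of length $\omega_e$ whose endpoints have gaps $g<g'$, put $\chi_e=\chi(g,g'+1)$.

**Theorem 3.** *Suppose all internal edges have positive length, and let $R=\max_e\chi_e/\min(\omega_e,1)$. Then $\min_S\mu(S)\ge1/(6R)$. If moreover the internal edges of $d$ have length at most 1 and its leaf edges have length at least 2, then $\min_S\mu(S)\le2/R$.*

Thus $O(R^2\log(\ell/\delta))$ examples give the whole tree. The leaf condition holds automatically if all embeddings have norm at most $e^{-2}$.

## 4 Examples

We report no experiments. Three examples show what the theorems give.

**Example I: Kernels of bounded range.** Long sentences can be parsed from short contexts, and there is an exact limit to this.

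**Corollary 2.** *Let $q\ge2$. Suppose $\nu_{jk}=0$ when $k-j>q$, and $\kappa(j,k)\le\kappa_0$ otherwise.*

*(a) An inner bracket with fewer than $q$ words has $\mu(S)\ge\min(\omega(S)/2,1)/\kappa_0$.*

*(b) An inner bracket with at least $q$ words has $\mu(S)=0$.*

*(c) If all inner brackets have fewer than $q$ words and all internal edges have length at least $f\in(0,1]$, then $O(\kappa_0^2f^{-2}\log(\ell/\delta))$ examples give the whole tree.*

For $\ell>q+1$, the algorithm behind (1) has no estimate at all for some pairs.

**Example II: Combining scales.** Take six words, with brackets $[3,4]$ and $[2,5]$ of length 1 and a bracket $[2,4]$ of length $f<1$. Let pairs at most two positions apart have cost $\kappa_0$, and let the others have cost $\kappa_0/f$. Charging the worst pair to the shortest edge, or using (6) alone, gives a sample size of order $\kappa_0^2f^{-4}$.

However, the links $(2,3)$, $(3,4)$ and $(4,5)$ cost $\kappa_0$, with witnesses 1, 2 and 6. The link $(1,5)$ costs $\kappa_0/f$. Hence $R\le3\kappa_0/f$, and order $\kappa_0^2f^{-2}$ examples suffice.

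**Example III: When $\Gamma$ is bounded.** In the setting of Theorem 2, use the tag-string kernel of §2.2 up to range $q$, and let all edge lengths be at most $F$. Then $1/\nu_{jk}$ is nested. By projectivity, a word between $j$ and $k$ is within $k-j$ edges of the path joining them. So a pair within $[j,k]$ is at distance at most $d(j,k)+2qF$ when $k-j\le q$. Since $\sigma_{jk}=e^{-d(j,k)}$, we get $\Gamma\le e^{2qF}$ for every tree and every sentence length.

## 5 Conclusion

In the conditional latent tree model, brackets can be certified individually, in polynomial time, from covariances of very uneven quality. For rank-one models with nested costs, each bracket appears within a logarithmic factor of the sample size that any sound parser needs. Two questions remain open: optimal decoding when the costs are far from nested, and instance-wise lower bounds for higher rank.

## Supplementary Material

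### A Proof of Lemma 1

**The descent.** The right sides of (7) are nondecreasing in $a$. So the current vector stays above every solution of (7) that lies below the initial vector. Each update lowers a coordinate by at least $\xi$, so a run has $O(\ell(D/\xi+1))$ updates. A run that is not abandoned ends at a solution.

**Part (a).** Let $S=[i,j]$ not be a bracket of $d$. Shorten every edge longer than $D/\ell$ to length $D/\ell$. This changes no distance that has a bounded interval, and it creates no bracket. We may therefore assume that all rooted coordinates of $d$ lie in $[0,D]$.

By (3), any three words $v<k<v'$ satisfy

$$a_k+d(v,v')=\max\{a_v+d(k,v'),\ a_{v'}+d(v,k)\}.$$

Also $|a_g-a_{g+1}|\le d(g,g+1)$ for every gap $g$. Hence $a$ solves (7).

By (5), there are $h\in[i,j-1]$ and a gap $g\in\{i-1,j\}$ with $b_h\le b_g$. Subtract $b_h$ from all coordinates. Then $|a_k|\le D$ for all $k$, and $a_\ell\le0$. The numbers $a_h,a_{h+1},a_g,a_{g+1}$ are nonnegative, and

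$$a_h+a_{h+1}=d(h,h+1),\qquad a_g+a_{g+1}\ge d(g,g+1).$$

Round every $a_k$ down to a multiple of $\xi$. Rounding is monotone and commutes with adding multiples of $\xi$, so (7) still holds. The rounded sum $a_g+a_{g+1}$ exceeds $d^-(g,g+1)-2\xi$, so it is at least $d^-(g,g+1)-\xi$.

The rounded vector lies in $[-D,D]^\ell$, below the initial vector of the run with this $h$ and with $s$ equal to the rounded $a_h$. That run is therefore not abandoned, and it marks $(h,g)$. So $S$ is not output.

**Part (b).** Suppose $S$ is not output. Let $(h,g)$ be a mark that excludes it, and let $a$ be the solution that produced the mark. We construct a projective metric $d'$ without $S$ such that $|d'-d|\le6\varepsilon$.

For each gap $k$, set $b_k=\frac12(a_k+a_{k+1}-d^+(k,k+1))$ if this is finite, and $b_k=\min(0,a_k,a_{k+1})$ otherwise. Then replace $b_g$ by $\max(b_g,0)$. The last line of (7) and the marking rule give $b_k\le\min(a_k,a_{k+1})$ for every $k$. So (3) defines a projective metric $d'$.

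The initial values of the run give $b_h\le0\le b_g$ and $b_{\ell-1}\le a_\ell\le0$. By (5), $S$ is not a bracket of $d'$. Moreover, the construction and the marking rule give

$$d^-(k,k+1)-\xi\le a_k+a_{k+1}-2b_k\le d^+(k,k+1)\quad\text{for every gap }k.\tag{8}$$

Now fix any pair $i<j$ for which $\epsilon=\varepsilon(i,j)$ is finite. Since $\varepsilon$ is nested, all pairs within $[i,j]$ have intervals of width at most $\epsilon$. Put $\beta(v,v')=a_v+a_{v'}-d(v,v')$. For $v<k<v'$ in $[i,j]$, the first three lines of (7) give

$$\big|\beta(v,v')-\min\{\beta(v,k),\beta(k,v')\}\big|\le2\epsilon.\tag{9}$$

Applying this at most twice shows that $\beta(k,k+1)\ge\beta(i,j)-4\epsilon$ for every $i\le k<j$.

We next find a gap with $\beta(k,k+1)\le\beta(i,j)+4\epsilon$. Call a word $k$ strictly between $i$ and $j$ *early* if $\beta(i,k)>\beta(k,j)$. Declare $i$ early and $j$ not early. Choose an early $k$ such that $k+1$ is not early. By (9),

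$$\beta(k,j)\le\beta(i,j)+2\epsilon,\qquad\beta(i,k+1)\le\beta(i,j)+2\epsilon.$$

If $k=i$ or $k+1=j$, we are done. Otherwise $\beta(i,k)+\beta(k+1,j)>\beta(k,j)+\beta(i,k+1)$. The depths cancel, leaving

$$d(i,k)+d(k+1,j)<d(i,k+1)+d(k,j).$$

So the maximum in (4), with $k'=k+1$, is attained by its second term. This yields

$$\beta(k,k+1)=\beta(i,k+1)+\beta(k,j)-\beta(i,j)\le\beta(i,j)+4\epsilon.$$

Thus $\min_{i\le k<j}\beta(k,k+1)$ is within $4\epsilon$ of $\beta(i,j)$. By (8), $|2b_k-\beta(k,k+1)|\le\epsilon+\xi\le2\epsilon$ for these gaps. Therefore

$$|d'(i,j)-d(i,j)|=\Big|\beta(i,j)-2\min_{i\le k<j}b_k\Big|\le6\epsilon.\qquad\blacksquare$$

### B Proof of Lemma 2

We first expand $\log\Lambda_m$ with a remainder free of dimensions. A dagger denotes the pseudoinverse.

**Lemma 3.** *Let $\Sigma$ have rank $m$ and $m$-th singular value $\sigma$. If $\tau=\|E\|_F/\sigma\le1/4$, then*

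$$\big|\log\Lambda_m(\Sigma+E)-\log\Lambda_m(\Sigma)-\operatorname{tr}(\Sigma^\dagger E)\big|\le13\tau^2.$$

*Proof.* We use two facts. If $U,V$ have $m$ orthonormal columns, then $\Lambda_m(A)\ge|\det(U^\top AV)|$. If $\|X\|_F\le1/2$, then

$$|\log\det(I+X)-\operatorname{tr}X|\le\sum_{k\ge2}\|X\|_F^k/k\le\|X\|_F^2.$$

Let $B$ be a best rank-$m$ approximation of $\Sigma+E$. Then $\|B^\dagger\|\le4/(3\sigma)$, and $Z=B-\Sigma$ has $\|Z\|_F\le2\|E\|_F$. Apply the two facts to $A=\Sigma+E$ with the singular vectors of $\Sigma$, and then to $A=\Sigma$ with those of $B$. This gives

$$\operatorname{tr}(\Sigma^\dagger E)-\tau^2\le\log\frac{\Lambda_m(\Sigma+E)}{\Lambda_m(\Sigma)}\le\operatorname{tr}(B^\dagger E)+\tfrac{16}9\tau^2.$$

The identity of Wedin (1973),

$$B^\dagger-\Sigma^\dagger=-B^\dagger Z\Sigma^\dagger+B^\dagger B^{\dagger\top}Z^\top(I-\Sigma\Sigma^\dagger)+(I-B^\dagger B)Z^\top\Sigma^{\dagger\top}\Sigma^\dagger,$$

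shows that $\|B^\dagger-\Sigma^\dagger\|_F\le3(4/(3\sigma))^2\|Z\|_F$. So the two traces differ by at most $\frac{32}3\tau^2$. Finally, $\frac{16}9+\frac{32}3<13$. $\blacksquare$

Now fix a pair with $\nu>0$ and drop its subscripts. Let $\sigma_0$ be the $m$-th singular value of $\Sigma$. Given which sentences match, their matrices $Y$ are independent with mean $\bar\Sigma$, and $\|Y\|_F\le\|Y\|_*\le1$. We use three bounds.

1. $\|\hat\Sigma-\bar\Sigma\|_F\le n^{-1/2}+\sqrt2\,r\le2r$. The expectation is at most $n^{-1/2}$, and one sample changes the norm by at most $2/n$. By McDiarmid's inequality this fails with probability at most $e^{-L}$.
2. $|\operatorname{tr}(\Sigma^\dagger(\hat\Sigma-\bar\Sigma))|\le\sqrt2\,r/\sigma_0$. Since $|\operatorname{tr}(\Sigma^\dagger Y)|\le1/\sigma_0$, by Hoeffding's inequality this fails with probability at most $2e^{-L}$.
3. $N\nu/2-L\le n\le\frac32(N\nu+L)$. By the Chernoff bounds this fails with probability at most $2e^{-L}$.

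There are fewer than $\ell^2/2$ pairs, so all these bounds hold together with probability at least $1-\delta$. Note that $L\ge\log48$.

*Validity.* Suppose $\hat\sigma\ge50r$. Since $\hat\sigma\le1$, we have $n\ge2500L$. Hence $N\nu\ge n/2$ and $\eta\le0.75r$. The $m$-th singular value of $\bar\Sigma$ is at least $48r\ge\eta$, so (2) applies. Thus $\|\hat\Sigma-\Sigma\|_F\le3r$ and $\sigma_0\ge0.94\hat\sigma\ge47r$. Lemma 3 bounds the error in $d$ by

$$\frac{(\sqrt2+0.75)\,r}{\sigma_0}+\frac{117r^2}{\sigma_0^2}\le\frac{4.7r}{\sigma_0}\le\frac{6r}{\hat\sigma}.$$

*Width.* Suppose $\kappa\sqrt{L/N}\le1/100$, that is, $N\nu\sigma^2\ge10^4L$. Then $n\ge N\nu/3$, so $r\le\sqrt{3L/(N\nu)}\le0.018\sigma$. It follows that $\hat\sigma\ge\sigma-2r\ge0.96\sigma\ge50r$. The width is at most

$$12r/\hat\sigma+2\xi\le22\kappa\sqrt{L/N}+2N^{-1/2}\le24\kappa\sqrt{L/N}.\qquad\blacksquare$$

### C Proofs of Theorems 1 and 2

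**Theorem 1.** Work on the event of Lemma 2. Lemma 1(a) shows that no false bracket is output. Put $t=150\sqrt{L/N}$. The function $\varepsilon_t/6$ is nested and at least $\xi$. Where it is finite, $\kappa\sqrt{L/N}\le1/150$, so by Lemma 2 it bounds the width of the interval. If $t<\mu(S)$, then Lemma 1(b) shows that $S$ is output.

For the running time, a bounded interval has $\hat\sigma\ge N^{-1/2}$, so its endpoints are $O(m\log N)$. There are $O(\ell(D/\xi+1))$ runs, and finding a violated inequality takes $O(\ell^3)$ operations. Decoding therefore takes $O(\ell^7m^2N\log^2N)$ operations. $\blacksquare$

**Theorem 2.** Put $t=1/(2\Gamma\sqrt N)$, so that $t>\mu(S)$. For any $t'$ strictly between these, there is a projective metric $d'$ without $S$ such that $|d'-d|\le\varepsilon_{t'}$. Represent it on a binary projective tree $u'$. If $S$ is cut off by an edge of length zero, rotate that edge. Then lengthen all edges slightly. The tree $u'$ now has positive lengths and lacks $S$, and $|d'-d|\le\varepsilon_t$.

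Since $m=1$, we may change the signs of the latent variables, from the root down, so that all latent regression coefficients are positive. Then $\Sigma_{jk}=e^{-d(j,k)}v_jv_k^\top$ for unit vectors $v_j$.

Define a second model that differs only at the tag sequence $\boldsymbol x$. Run a symmetric $\pm1$ Markov process on $u'$, with correlation $e^{-\omega}$ across an edge of length $\omega$. Let $w_j$ be $v_j$ times the sign at leaf $j$. This satisfies Assumption 1, and $\Sigma'_{jk}=e^{-d'(j,k)}v_jv_k^\top$. Because $\boldsymbol x$ has probability zero, the corpus has the same distribution in both models.

It remains to check (2). If $\sigma_{jk}\ge\eta_{jk}$, then $\kappa(j,k)\le\sqrt N$. So $t\bar\kappa(j,k)\le\kappa(j,k)/(2\sqrt N)\le1/2$, and

$$\|\Sigma'_{jk}-\bar\Sigma_{jk}\|_*=\sigma_{jk}\big|e^{d(j,k)-d'(j,k)}-1\big|\le\sigma_{jk}\,\kappa(j,k)/\sqrt N=\eta_{jk}.$$

In the second model $S$ is false, so a $\delta$-sound parser outputs it with probability at most $\delta$. That probability is the same in the first model. $\blacksquare$

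### D Proof of Theorem 3

A witness for $(i,j)$ is also a witness for every pair within $[i,j]$, at no greater cost. So $\lambda$ is nested. Moving each vertex of a path to its nearest point in a given interval therefore does not increase the cost of the path. It follows that $\chi$ is nested, that $\chi(i,j)$ is attained within $[i,j]$, and that $\chi(g,g+1)=\lambda(g,g+1)$.

**Lower bound on the margin.** We use a weighted form of the sibling test in Proposition 2.2 of Grünewald et al. (2018). Let $t<1/(6R)$. Let $d'$ be a projective metric with $|d'-d|\le\varepsilon_t$, represented on any binary projective tree $u'$. We show that $u'$ equals $u=u(\boldsymbol x)$. All internal lengths of $d'$ are then positive, since an edge of length zero could be rotated.

Root both trees at word $\ell$. Starting from single words, maintain a partition of $[1,\ell-1]$ into clusters on which the two rooted trees agree. While two or more parts remain, some adjacent parts $A=[i,g]$ and $B=[g+1,k]$ are siblings in $u'$. It suffices to show that they are siblings in $u$, since we can then merge them.

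Suppose they are not. Let $v$ be the node of $u$ with gap $g$, and let $p_A$ be the parent of $A$ in $u$. Write $G(a;b,o)=\frac12(d(a,b)+d(a,o)-d(b,o))$, which is the distance from $a$ to the median of the three words. Define a linear form $H_A$ in the distances as follows.

- If $p_A=v$, let $H_A=G(g;g+1,o)$, where $o$ is the best witness for $(g,g+1)$.
- Otherwise $A$ is a right child, and $p_A$ has gap $i-1$. Take a cheapest path $g=q_0,\dots,q_n=i$ within $A$, with witnesses $o_1,\dots,o_n$. Let $o$ be the best witness for $(i-1,i)$, and put
$$H_A=\sum_{s=1}^n\big(d(q_{s-1},o_s)-d(q_s,o_s)\big)+G(i;i-1,o).$$

The witnesses $o_s$ are valid in both trees, because the trees agree on $A$. So in either tree each summand is the difference between the distances from $q_{s-1}$ and from $q_s$ to the top of $A$. The median in the $G$ term lies at or beyond the parent of $A$, because two of its three words are outside $A$. In $u$, that median is exactly $p_A$.

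Hence $H_A(d)$ is the distance from word $g$ to $p_A$, while $H_A(d')$ is at least the distance from word $g$ to the parent of $A$ in $u'$. Define $p_B$ and $H_B$ symmetrically, starting from word $g+1$, and let $\Phi=d(g,g+1)-H_A-H_B$. Then

$$\Phi(d')\le0,\qquad\Phi(d)=\operatorname{dist}_u(p_A,v)+\operatorname{dist}_u(p_B,v).$$

Define the *weight* of a linear form as the sum of its absolute coefficients times $\bar\kappa$. If $p_A=v$, then $H_A$ has weight at most $\frac32\chi(g,g+1)$.

If $p_A\ne v$, let $e$ be the edge from $v$ to its left child. This edge lies on the path from $p_A$ to $v$, and that child has gap at most $i-1$. Since $\chi$ is nested, $\chi(i,g)$, $\chi(i-1,i)$ and $\chi(g,g+1)$ are all at most $\chi_e$. So $H_A$ has weight at most $\frac72\chi_e$.

The same statements hold for $B$, and the term $d(g,g+1)$ has weight at most $\chi(g,g+1)$. Let $\mathcal E$ be the set of edges so obtained. It has one or two elements, since $A$ and $B$ are not siblings in $u$. The weight of $\Phi$ is at most $6\sum_{e\in\mathcal E}\chi_e$. Every pair used has $t\bar\kappa\le t\max_{e\in\mathcal E}\chi_e<1$. Thus

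$$\sum_{e\in\mathcal E}\omega_e\le\Phi(d)-\Phi(d')\le6t\sum_{e\in\mathcal E}\chi_e<\sum_{e\in\mathcal E}\omega_e,$$

which is a contradiction.

**Upper bound on the margin.** Fix an internal edge $e$ with gaps $g<g'$, and first suppose $\chi_e<\infty$. Put $\theta=2\omega_e/\chi_e$. For each word $k$, let $\varphi(k)=\theta\chi(g,k^\circ)$, where $k^\circ$ is the point of $[g,g'+1]$ nearest to $k$. Then $\varphi$ is nondecreasing, runs from $0$ to $2\omega_e$, and satisfies $|\varphi(i)-\varphi(j)|\le\theta\lambda(i,j)$ for $i,j<\ell$.

In rooted coordinates, add $s\varphi(k)$ to each $a_k$, and add $\frac s2(\varphi(h)+\varphi(h+1))$ to each $b_h$. Then $b_{g'}-b_g$ changes with $s$ at rate at least $\omega_e$. Move $s$ away from zero in the direction that shortens $e$, and stop when some internal edge first has length zero. This happens with $|s|\le1$. Leaf edges have changed by at most $2\omega_e\le2$, so they remain nonnegative. We obtain a projective metric $d'$ that lacks a bracket of $d$.

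For words $i<j$, let $h$ be the gap of their lowest common ancestor, with $h=\ell-1$ if $j=\ell$. Then

$$d'(i,j)-d(i,j)=s\big[(\varphi(j)-\varphi(h+1))-(\varphi(h)-\varphi(i))\big].$$

Word $j$ is a witness for $(i,h)$ if $i\ne h$, and word $i$ is a witness for $(h+1,j)$ if $h+1\ne j$. So both inner differences lie in $[0,\theta\bar\kappa(i,j)]$. Hence $|d'-d|\le\theta\bar\kappa$, and $\min_S\mu(S)\le2\omega_e/\chi_e$.

If $\chi_e=\infty$, apply the same argument to the nested cost $\min(\bar\kappa,T)$. For this cost $T\le\chi_e<\infty$, so $\min_S\mu(S)\le2/T$ for every $T$. Minimizing over $e$ completes the proof. $\blacksquare$

### E Proofs of the Corollaries

If the four distances in (6) each change by less than $\omega(S)/2$, then $S$ remains a bracket. Therefore

$$\mu(S)\ge\frac{\min(\omega(S)/2,\,1)}{\kappa_S},\tag{10}$$

where $\kappa_S=\bar\kappa(i-1,j+1)$ for an inner span $[i,j]$, and $\kappa_S=\bar\kappa(1,\ell)$ otherwise.

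Below, $\delta_A(j,k)$ is 1 if exactly one of $j,k$ lies in $A$, and 0 otherwise. A tree metric is the sum of these split metrics over its edges, weighted by length.

**Corollary 1.** The sample size gives $\eta_{jk}\le\sigma_*/2$. So $\sigma_{jk}\ge\sigma_*/2$ and $\kappa_S\le2/(\sigma_*\sqrt{\nu_*})$. By (10) and Theorem 1, it suffices to show that $\omega(S)\ge2\ell\triangle$ for every internal edge other than the given one.

The cost $c(u')$ of Parikh et al. (2014) sums a length formula over the edges of $u'$. For the edge at leaf $j$ the formula is $G(j;a,b)$. For an internal edge it is

$$\tfrac14\big(d(a,g)+d(a,h)+d(b,g)+d(b,h)-2d(a,b)-2d(g,h)\big).$$

The words are drawn from the subtrees around the edge, and the formulas may be averaged over such choices. This cost is linear in the metric, and it equals 1 on the split metric of each edge of $u'$.

Let $u'$ be the projective rotation of $u$ at $S$. It keeps every other split, including the top bracket. On $\delta_S$, the formulas vanish except at the rotated edge and its four neighbours, where each is at most 1. Hence $8\ell\triangle\le c(u')-c(u)\le4\omega(S)$. $\blacksquare$

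**Corollary 2.** Part (a) is (10).

For (b), take every inner bracket $[i,j]$ with at least $q$ words, and replace $\delta_{[i,j]}$ by $\delta_{[1,i-1]}+\delta_{[1,j]}$ with the same weight. This changes only pairs with one word on each side of the bracket, and those pairs are more than $q$ apart.

A remaining inner bracket could cross a new prefix only by containing $\{i-1,i\}$ or $\{j,j+1\}$. It would then contain $[i,j]$, and so it would have been replaced as well. The new intervals therefore do not cross. They define a projective metric that agrees with $d$ on all pairs of finite cost and has no inner bracket of $q$ or more words.

For (c), consider the nodes whose clusters are prefixes $[1,k]$. If such a node has gap $g$, its right child $[g+1,k]$ has fewer than $q$ words. Word $k+1$ is then a witness of cost at most $\kappa_0$ for every pair within the block $[g,k]$. Consecutive blocks share a word, and the two gaps of any internal edge lie in one block or in two consecutive blocks. So $\chi_e\le2\kappa_0$ and $R\le2\kappa_0/f$. Theorems 1 and 3 give the claim. $\blacksquare$
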